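# ASYMPTOTIC NORMALITY IN MEASUREMENT ERRORS REGRESSION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Truong and Wang (1990) stated central limit theorems for the deconvoluting kernel regression estimator under ordinary smooth and under normal measurement errors. We obtain both from one short argument, over their whole bandwidth ranges. By Jensen's inequality, the deconvoluting weight has a second moment at least as large as that of the ordinary kernel weight. This crude bound is enough for Lyapunov's condition, so the shape of the deconvoluting kernel need not be studied. We assume independent observations, an error characteristic function without zeros, a bounded design density that is positive at the point of estimation, and continuity of this density and of the regression function at that point. As in the original proof, the conditional variance is bounded below and a conditional moment of order $2+\delta$ is bounded above. The norming and centering printed in the original statements are incorrect in general, as we show by example, and the theorems are proved in corrected form.

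*Abbreviated title.* Normality in measurement errors regression

AMS subject classification. Primary 62G20. Secondary 62G08, 60F05.

Key words and phrases. Asymptotic normality; Confidence interval; Deconvolution; Errors-in-variables; Jensen's inequality; Kernel estimator.

## 1 Introduction

Risk factors such as radiation dose or exposure to a pollutant can seldom be measured exactly, and a regression on the recorded values estimates the wrong curve. Deconvolution removes this distortion without a parametric model. To attach a confidence interval to the resulting estimate, one needs its limiting distribution.

Formally, let $Y$ be a response and $X^\circ$ a covariate with density $f$. Only $X=X^\circ+\varepsilon$ is recorded, where $\varepsilon$ has a known law and is independent of $(X^\circ,Y)$. The data are $n$ independent copies of $(X,Y)$, and the target is $m(x)=E(Y|X^\circ=x)$ at a fixed point $x$. Fan, Truong and Wang (1990), hereafter FTW, study the limiting distribution of the deconvoluting kernel estimator of $m(x)$. Their Theorem 1 concerns ordinary smooth errors and their Theorem 2 concerns normal errors.

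The difficulty in such theorems is to bound the variance from below. FTW reduce Lyapunov's condition to its analogue for density estimation and then refer to Fan (1991). The proofs known to us obtain the lower bound from the shape of the deconvoluting kernel, separately for each class of errors. For ordinary smooth errors they identify the limit of the rescaled kernel; see Fan (1991) and Delaigle, Fan and Carroll (2009). For super smooth errors they bound the kernel from below on an interval, as in Fan (1991), or approximate it by a cosine, as in van Es and Uh (2005). See also Fan and Masry (1992), Fan and Liu (1997) and Kato and Sasaki (2017).

We replace this analysis by one inequality. Stefanski and Carroll (1990) observed that, given $X^\circ$, the deconvoluting weight $W$ is unbiased for the ordinary kernel weight with bandwidth $h$. Jensen's inequality, used as in the Rao–Blackwell theorem, therefore gives $EW^2\ge c/h$. This is usually far below the true order, but it suffices. For ordinary smooth errors of order $\beta$ we have $|W|\le Ch^{-1-\beta}$, so
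$$\frac{\sup W^2}{nEW^2}\le \frac{C}{nh^{1+2\beta}},$$
and FTW's bandwidth condition says precisely that the right side tends to zero. The same argument covers normal errors. The unbiasedness identity, the Plancherel bound on the variance and the centering of a ratio estimator at a ratio of expectations are all standard. What we have not seen elsewhere is that the Jensen bound alone gives the limit theorem.

FTW's statements cannot be proved exactly as printed. Their norming omits a term of leading order, their centering fails for large bandwidths, and their moment condition must be read as a uniform bound, which is how their proof uses it. We give a counterexample for each point. We then determine exactly when the printed formula holds under the uniform bound.

Section 2 defines the estimator and the two classes of errors. Section 3 states the limit theorems, compares them with the original ones and gives confidence intervals. Section 4 has closing remarks. The complete proof of the limit theorems is in Sections 5.1 and 5.2.

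## 2 Methods

### 2.1 Kernel Estimators

Throughout, $K$ is a real, bounded, integrable function with $\int K=1$, and $h=h_n\to0$. Write $\phi_K(t)=\int e^{itv}K(v)\,dv$ and $\phi_\varepsilon(t)=Ee^{it\varepsilon}$. The deconvoluting kernel is
$$K_n(v)=\frac1{2\pi}\int e^{-itv}\psi_n(t)\,dt,\qquad \psi_n(t)=\frac{\phi_K(t)}{\phi_\varepsilon(t/h)}. \tag{2.1}$$
It is real because $\psi_n(-t)=\overline{\psi_n(t)}$. The density estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990), and the regression estimator of Fan and Truong (1993), are
$$\hat f_n=\frac1n\sum_1^nW_j,\qquad \hat m_n=\frac{\sum_1^nY_jW_j}{\sum_1^nW_j},\qquad\text{where } W_j=\frac1hK_n\Big(\frac{x-X_j}{h}\Big). \tag{2.2}$$
Set $\hat m_n=0$ if $\hat f_n=0$. We drop the index $j$ for a generic observation.

Apart from the nonvanishing of $\phi_\varepsilon$, the error law enters our argument only through
$$Q_n=\Big(\int|\psi_n|\Big)^2+\int|\psi_n|^2. \tag{2.3}$$

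### 2.2 Examples

**Example 2.1: Ordinary Smooth Errors.** Suppose that, for some $\beta\ge0$,
$$\liminf_{t\to\infty}t^\beta|\phi_\varepsilon(t)|>0,\qquad \int|\phi_K(t)|\,|t|^{2\beta}dt<\infty. \tag{2.4}$$
Double exponential errors with the Gaussian kernel satisfy this with $\beta=2$. FTW assume more: that $t^\beta\phi_\varepsilon(t)$ has a nonzero limit, that $\phi_\varepsilon'$ and $\phi_K'$ satisfy related conditions, and that $K$ is of second order.

**Example 2.2: Normal Errors.** Suppose that
$$\varepsilon\sim N(0,\sigma_0^2),\qquad \phi_K(t)=(1-t^2)_+^3. \tag{2.5}$$
Repeated integration by parts gives $K(v)=O(v^{-4})$, so this kernel meets the requirements of Section 2.1.

## 3 Limiting Distributions and Confidence Intervals

### 3.1 Asymptotic Normality

Let $\sigma^2(u)=\mathrm{var}(Y|X^\circ=u)$.

CONDITIONS

1. The density $f$ is bounded and continuous at $x$, and $f(x)>0$.
2. The function $m$ is continuous at $x$.
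3. There are positive constants $\delta,c_0,C_0$ such that, almost surely, $\sigma^2(X^\circ)\ge c_0$ and $E(|Y|^{2+\delta}\,|X^\circ)\le C_0$.
4. The function $\phi_\varepsilon$ has no zeros.

Conditions 1 and 2 are weaker than FTW's, who require bounded $f'$ and $m''$. (A density with $|f'|\le L$ is bounded by $\sqrt L$.) Condition 4 is theirs. In their Condition 3 the conditional moment is only written as finite, but their inequality (6.6) uses a uniform bound on it. Example 3.2 shows that finiteness alone is not enough.

Define
$$\bar f_n=E\hat f_n,\qquad b_n=\frac1h\int[m(u)-m(x)]K\Big(\frac{x-u}h\Big)f(u)\,du,\qquad s_n^2=E\big[(Y-m(x))^2W^2\big].$$
The limit theorem has two forms, one with the true density and one with its estimate:
$$T_n=\sqrt n\;\frac{f(x)[\hat m_n-m(x)]-b_nf(x)/\bar f_n}{s_n}\longrightarrow N(0,1), \tag{3.1}$$
$$\sqrt n\;\frac{\hat f_n\,[\hat m_n-m(x)]-b_n}{s_n}\longrightarrow N(0,1). \tag{3.2}$$

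**Theorem 1.** *Assume Conditions 1–4 and (2.4). If $h\to0$ and $nh^{1+2\beta}\to\infty$, then (3.1) and (3.2) hold.*

**Theorem 2.** *Assume Conditions 1–3 and (2.5). If $h=d_n\sigma_0(\log n)^{-1/2}\to0$ with $d_n\ge1-3\log\log n/\log n$, then (3.1) and (3.2) hold.*

These are FTW's bandwidth ranges. Both theorems are special cases of the following one, which does not classify the error law.

**Theorem 3.** *Assume Conditions 1–4. If $h\to0$ and $Q_n/(nh)\to0$, then (3.1) and (3.2) hold.*

### 3.2 Comparison with the Original Statements

FTW's (4.6) and (4.10) assert a standard normal limit for
$$\tilde T_n=\sqrt n\;\frac{f(x)[\hat m_n-m(x)]-b_n}{\tilde s_n},\qquad \tilde s_n^2=E[\sigma^2(X)W^2].$$
Their formula (4.2) for $b_n$ shows the density of $X$ in place of $f$. This is a misprint, since their proof uses $b_n=E[(Y-m(x))W]$. Put
$$\rho_n=\frac{s_n}{\tilde s_n},\qquad \Delta_n=\frac{\sqrt n\,b_n}{s_n}\Big(\frac{f(x)}{\bar f_n}-1\Big).$$

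**Corollary 1.** *Assume the conditions of Theorem 1, 2 or 3, and let $\sigma^2(\cdot)$ be bounded away from zero and infinity on the line. Then $\tilde T_n\to N(0,1)$ if and only if $\rho_n\to1$ and $\Delta_n\to0$.*

Thus, under these conditions, (3.1) contains every true case of the printed assertion. Since $\bar f_n\to f(x)$, the printed centering is correct whenever the bias is at most of the order of the standard deviation, that is, $\sqrt n\,b_n/s_n=O(1)$.

The printed norming becomes $s_n$ if $\sigma^2(w)$ is replaced by $E[(Y-m(x))^2|X=w]$. The need for this correction is known. Kato and Sasaki (2017) use this norming up to a negligible term, and their Remark 2.1 warns that the regression residuals alone give the wrong variance.

**Example 3.1: Norming and Centering.** Let $x=0$ and $Y=\cos X^\circ+e$, with $X^\circ$ and $e$ independent standard normal variables. Take either the error density $e^{-|z|}/2$ with the Gaussian kernel, or (2.5) with $\sigma_0=1$. All of FTW's assumptions on the model and the kernel hold. Here
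$$\tilde s_n^2=EW^2,\qquad s_n^2=E[(1+r(X))W^2],\qquad r(w)=E[(1-\cos X^\circ)^2|X=w].$$

In both cases $\inf r>0$. For normal errors, $X^\circ$ given $X=w$ is $N(w/2,1/2)$, so $r$ is continuous, positive and periodic. For double exponential errors, the inequalities $|w|-|u|\le|w-u|\le|w|+|u|$ show that the conditional density of $X^\circ$ is at least $f(u)e^{-|u|}/Ee^{|X^\circ|}$ for every $w$. Hence $\rho_n^2\ge1+\inf r>1$, and the printed assertion fails for every admissible bandwidth.

The centering can fail as well. For both kernels $\int v^2|K|<\infty$ and $\kappa=\int v^2K\ne0$. By dominated convergence, $b_n$ and $\bar f_n-f(0)$ are both asymptotic to $-\kappa f(0)h^2/2$. So $|\Delta_n|$ has the exact order $\sqrt n\,h^4/s_n$. Take $h=1/\log n$ for double exponential errors and $d_n=2$ for normal errors. The bounds of Section 5 give $s_n^2=O(Q_n/h)=O(n^{1/4}\log n)$ in both cases, so $|\Delta_n|\to\infty$.

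**Example 3.2: The Moment Bound.** Let $\varepsilon=0$, which FTW's Theorem 1 allows with $\beta=0$. Let $x=0$, $X^\circ\sim N(0,1)$ and $h=n^{-2/3}$, and let $K$ be a smooth even density supported in $[-1,1]$. Put $p(u)=\min(|u|,1)$ for $u\ne0$, and $p(0)=1$. Given $X^\circ=u$, let $Y=\pm p(u)^{-1/2}$ with probability $p(u)/2$ each, and $Y=0$ otherwise.

Then $m\equiv0$, $\sigma^2\equiv1$, and all conditional moments are finite. However, the expected number of $j$ with $|X_j|\le h$ and $Y_j\ne0$ is at most $nh^2\to0$. So $P(\hat m_n=0)\to1$, and no norming gives a normal limit.

### 3.3 Confidence Intervals

Following Kato and Sasaki (2017), estimate $s_n^2$ by
$$\hat s_n^2=\frac1n\sum_1^n(Y_j-\hat m_n)^2W_j^2.$$

**Corollary 2.** *Under the conditions of Theorem 1, 2 or 3, $\hat s_n/s_n\to1$ in probability. If also $\sqrt n\,b_n/s_n\to0$, then*
$$\hat m_n\pm z_{1-\alpha/2}\frac{\hat s_n}{\sqrt n\,|\hat f_n|}$$
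*covers $m(x)$ with probability tending to $1-\alpha$. Here $z_q$ is the standard normal $q$-quantile.*

## 4 Conclusions

The proof uses three facts about the deconvoluting weight: its conditional mean, an upper bound on its size, and an upper bound on its second moment. It needs no limit, tail estimate or pointwise lower bound for $K_n$, and no derivative of $\phi_\varepsilon$ or $\phi_K$. The two classes of errors differ only in an elementary upper bound for $Q_n$.

The argument does not give the exact order of $s_n$, which is not part of the limit theorems above. For such information, kernel expansions like those of Fan (1991) and van Es and Uh (2005) remain the appropriate tool. Also, Condition 3 makes $m(X^\circ)$ bounded, here as in FTW's proof.

## 5 Appendix—proofs

Below, $n$ is large and $C$ denotes constants that do not depend on $n$. The only limit theorem we quote is Lyapunov's (Billingsley, 1995, Theorem 27.3). Suppose that for each $n$ the variables $\xi_1,\dots,\xi_n$ are i.i.d. with mean zero and variance $v_n^2>0$. If
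$$L_n=\frac{E|\xi_1|^{2+\delta}}{n^{\delta/2}v_n^{2+\delta}}\to0,$$
then $\sum_1^n\xi_j/(\sqrt n\,v_n)\to N(0,1)$.

### 5.1 Proof of Theorem 3

*The weights.* Put $w_n^2=EW^2$. By independence, $E(e^{it\varepsilon/h}|X^\circ,Y)=\phi_\varepsilon(t/h)$. Since $|\phi_K|\le|\psi_n|$ and $\psi_n$ is integrable, Fubini's theorem and Fourier inversion give, almost surely,
$$E(W|X^\circ,Y)=\frac1{2\pi h}\int e^{-it(x-X^\circ)/h}\phi_K(t)\,dt=\frac1hK\Big(\frac{x-X^\circ}h\Big). \tag{5.1}$$
By Jensen's inequality and dominated convergence,
$$h\,w_n^2\ \ge\ \int K^2(v)f(x-hv)\,dv\ \longrightarrow\ f(x)\int K^2>0. \tag{5.2}$$

In the other direction, (2.1) gives $|W|\le M_n=(2\pi h)^{-1}\int|\psi_n|$. The density of $X$ is at most $\sup f$, so Plancherel's identity gives $w_n^2\le(2\pi h)^{-1}\sup f\int|\psi_n|^2$. Together with (5.2), these bounds yield
$$\frac{M_n^2}{nw_n^2}+\frac{w_n^2}{n}\le\frac{CQ_n}{nh}\to0. \tag{5.3}$$

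By Condition 3, $m(X^\circ)$ is bounded. So (5.1) and dominated convergence give $\bar f_n=EW\to f(x)$ and $E(YW)\to m(x)f(x)$. Hence
$$m_n:=\frac{E(YW)}{EW}=m(x)+\frac{b_n}{\bar f_n}\to m(x). \tag{5.4}$$
Also $\hat f_n-\bar f_n=O_P(w_n/\sqrt n)$, so $\hat f_n\to f(x)$ in probability by (5.3).

*Lyapunov's condition.* The variables $\xi_j=(Y_j-m_n)W_j$ have mean zero. Condition on $(X^\circ,\varepsilon)$. This fixes $W$, and leaves $Y$ with its conditional law given $X^\circ$. Since $m_n$ is bounded, Condition 3 gives
$$c_0w_n^2\le v_n^2=E\xi_1^2\le Cw_n^2,\qquad E|\xi_1|^{2+\delta}\le CE|W|^{2+\delta}\le CM_n^\delta w_n^2. \tag{5.5}$$
Therefore $L_n\le C\{M_n^2/(nw_n^2)\}^{\delta/2}\to0$ by (5.3).

*Conclusion.* By Minkowski's inequality, (5.4) and (5.5),
$$|s_n-v_n|\le|m_n-m(x)|\,w_n=o(v_n).$$
Moreover, $n^{-1}\sum_1^n\xi_j=\hat f_n(\hat m_n-m_n)$ on the event $\hat f_n\ne0$, whose probability tends to one. Lyapunov's theorem now gives
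$$\sqrt n\,\hat f_n(\hat m_n-m_n)/s_n\longrightarrow N(0,1). \tag{5.6}$$
Replacing $\hat f_n$ by its limit $f(x)$ and using (5.4) gives (3.1). Finally, the numerator in (3.2) exceeds $\hat f_n(\hat m_n-m_n)$ by
$$(m_n-m(x))(\hat f_n-\bar f_n)=o_P(w_n/\sqrt n)=o_P(s_n/\sqrt n),$$
so (3.2) also follows from (5.6). ∎

### 5.2 Proofs of Theorems 1 & 2

It remains to check that $Q_n/(nh)\to0$.

*Ordinary smooth errors.* The function $|\phi_\varepsilon|$ is even, continuous and positive, so (2.4) gives $1/|\phi_\varepsilon(t)|\le C(1+|t|^\beta)$ for all $t$. Thus, for $h\le1$,
$$|\psi_n(t)|\le Ch^{-\beta}(1+|t|^\beta)|\phi_K(t)|.$$
Since $\phi_K$ is bounded, (2.4) shows that $(1+|t|^\beta)|\phi_K(t)|$ is integrable and square integrable. Hence $Q_n/(nh)\le C/(nh^{1+2\beta})\to0$.

*Normal errors.* Put $a=\sigma_0^2/h^2$, so that $a\to\infty$ and $\psi_n(t)=(1-t^2)_+^3e^{at^2/2}$. Use the Cauchy–Schwarz inequality on $[-1,1]$, and then $1-t^2\le2(1-t)$ and $t^2\le t$ on $[0,1]$. This gives
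$$Q_n\le3\int|\psi_n|^2\le C\int_0^1(1-t)^6e^{at}\,dt\le Ce^aa^{-7}.$$
The bandwidth condition says that
$$a\le\Big(1-\frac{3\log\log n}{\log n}\Big)^{-2}\log n=\log n+6\log\log n+o(1).$$
Since $e^aa^{-13/2}$ is increasing for $a\ge13/2$,
$$\frac{Q_n}{nh}\le\frac{Ce^aa^{-13/2}}n\le C(\log n)^{6-13/2}\to0.\qquad ∎$$

### 5.3 Proof of Corollary 1

We have $\tilde T_n=\rho_n(T_n+\Delta_n)$, so sufficiency follows from (3.1). Conversely, suppose that $\tilde T_n\to N(0,1)$. Then the quartiles of both $T_n$ and $\tilde T_n$ converge to those of $N(0,1)$. Comparing interquartile ranges gives $\rho_n\to1$, and comparing medians then gives $\Delta_n\to0$. ∎

### 5.4 Proof of Corollary 2

We may take $\delta\le2$. Put $\zeta_j=\xi_j^2/(nv_n^2)$, so that $\sum E\zeta_j=1$ and $\sum E\zeta_j^{1+\delta/2}=L_n\to0$. The variance of $\sum\zeta_j1_{[\zeta_j\le1]}$ and the mean of $\sum\zeta_j1_{[\zeta_j>1]}$ are both at most $L_n$. Hence $\sum\zeta_j\to1$ in probability.

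By (5.3), (5.5) and (5.6), $\hat m_n-m_n=o_P(1)$. The triangle inequality then gives
$$\Big|\hat s_n-\Big(\frac1n\sum\xi_j^2\Big)^{1/2}\Big|\le|\hat m_n-m_n|\Big(\frac1n\sum W_j^2\Big)^{1/2}=o_P(w_n)=o_P(v_n).$$
Since $s_n/v_n\to1$, it follows that $\hat s_n/s_n\to1$ in probability. The coverage statement follows from (3.2). ∎
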